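# Simultaneity for Free: Sharp Confidence Bounds for Post-Hoc Conformal Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-hoc conformal selection (PH-CS), introduced by Zhu and Simeone, lets a user choose a set $\mathcal R$ of test inputs after seeing the data, and reports an estimate $\hat\alpha$ of its false discovery proportion (FDP). The estimate is known to be reliable on average and, under moment conditions, asymptotically. We determine how reliable it is in a single finite run. With $n$ calibration points and $m$ test points, we prove that, with probability at least $1-\eta$, all nonempty sets satisfy
$$\mathrm{FDP}\le\hat\alpha+\sqrt{2\hat\alpha\kappa}+\kappa,\qquad \kappa=\frac{(1+m/n)\log(1/\eta)}{|\mathcal R|}.$$
Only exchangeability and score monotonicity are needed. A lower bound shows that no method has a better tail exponent, to first order, even for one set fixed in advance. The optimal constant in the square-root term is exactly the Gaussian quantile needed for a fixed set, whereas no finite constant suffices for p-variables. A similar bound holds for every conformal e-variable that is monotone in the calibration set, including averages over arbitrarily many models. Without this monotonicity, Markov's inequality is tight.

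**Index Terms:** Conformal selection, false discovery proportion, e-variables, maximal inequalities, lower bounds

## I. Introduction

### A. Motivation

*Conformal selection* [2] uses labeled calibration data to shortlist test inputs, such as drug candidates, whose outcomes should exceed a quality threshold. Zhu and Simeone [1] removed the need to fix its error level in advance. Their method, PH-CS, applies the e-Benjamini–Hochberg (e-BH) procedure [3] to conformal e-variables [4]. It returns a path of sets, each with an FDP estimate, from which the user picks one.

A laboratory that runs one screen needs to know how far the FDP of *that* screen can exceed the estimate. Reference [1] gives two partial answers. Its average guarantee implies $\mathrm{FDP}\le\hat\alpha/\eta$ with probability $1-\eta$, so a reported 5% becomes 50% at 90% confidence. Its Proposition 1 gives $\mathrm{FDP}\le\hat\alpha+o_P(1)$, without a rate, for i.i.d. data from a fixed distribution with square-integrable scores. For a finite-sample, probably approximately correct (PAC) guarantee, [1] turns to a different method based on p-variables.

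This paper shows that PH-CS itself has a strong PAC guarantee, and identifies the limit beyond which it cannot be improved.

### B. Related Work

*1) Simultaneous FDP bounds:* High-probability envelopes along a p-variable path were developed in [5], [6] and, for conformal p-variables, in [7], [8]. The conformal envelopes use one ranking of the data and binary errors. Uniformity over all thresholds forces a margin of larger order than the standard error (see Sec. IV-D). Our margin is of the order of the standard error, and it extends to continuous losses and to averages over different rankings.

*2) Tail bounds for e-variables:* Post-hoc levels and FDP confidence bounds under arbitrary dependence are studied in [9], [10]. In that setting, tail bounds rest on Markov's inequality. The closest work in technique is by Ming et al. [11], who used demi-supermartingales to show that a betting fraction can be optimized in hindsight at no cost. Their theorem requires each e-variable to be valid given all the others, which fails with a shared calibration set. We borrow their first-passage argument and apply it to a different process, built from size-biased sampling.

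*3) Monotone rules:* Learning rules whose error region shrinks with the sample have strong tail bounds under dimension or compression assumptions [12]. In contrast, full conformal prediction can fail to concentrate [13]. Our counterexample adapts the modular-sum construction of [13].

### C. Main Contributions

- **Finite-sample guarantee:** We prove an exponential tail bound for PH-CS that holds for all selection sets at once, with no moment assumption and no multiplicity factor (Theorem 1).
- **Lower bound:** No method improves its exponent to first order (Theorem 2).
- **Optimal constant:** The best constant in front of the standard error is the fixed-set Gaussian quantile (Theorem 3).
- **Extensions and their limit:** The guarantee extends to bounded losses and, with slightly larger constants, to all monotone conformal e-variables (Theorem 4). It fails without monotonicity (Proposition 1).

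Sec. II states the problem and Sec. III reviews PH-CS. Sec. IV gives the sharp bounds, Sec. V the extensions, and Sec. VI concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Calibration and Test Data

Let $N=n+m$. The pairs $(X_i,Y_i)$, $i\le N$, are exchangeable, and the first $n$ form the calibration set $\mathcal D^{\rm cal}$. The test responses are unobserved. Selecting input $j\in[m]=\{1,\dots,m\}$ is a false discovery if $Y_{n+j}\le c_j$, where the threshold $c_j$ may depend on the data. For nonempty $\mathcal R\subseteq[m]$, let
$$V(\mathcal R)=\sum_{j\in\mathcal R}\mathbf 1\{Y_{n+j}\le c_j\},\qquad \mathrm{FDP}(\mathcal R)=\frac{V(\mathcal R)}{|\mathcal R|}.$$
Throughout, we write
$$p=\frac mN,\qquad q=\frac nN,\qquad \rho=\frac1q=1+\frac mn,\qquad \beta_k=\prod_{l=0}^{k-1}\frac{m-l}{N-l}\le p^k .$$
The standard normal upper tail is $\bar\Phi$, and $z_\eta=\bar\Phi^{-1}(\eta)$.

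### B. Confidence Requirement

Given an estimate $\hat\alpha(\mathcal R)$, we ask for which constants $z$ and $b$ the event
$$\mathrm{FDP}(\mathcal R)\le\hat\alpha(\mathcal R)+z\sqrt{\frac{\rho\,\hat\alpha(\mathcal R)}{|\mathcal R|}}+\frac{b\rho}{|\mathcal R|}\quad\text{for all }\mathcal R\ne\varnothing\tag{1}$$
has probability at least $1-\eta$. The constants may depend on $\eta$, but not on $n$, $m$, the score, or the distribution. The square root is the standard error of a small FDP estimated at one fixed threshold, counting both calibration and test noise.

## III. Preliminaries: Post-Hoc Conformal Selection

Fix a score $S(x,y)\ge0$ that is non-increasing in $y$. Set $S_i=S(X_i,Y_i)$, $\hat S_{n+j}=S(X_{n+j},c_j)$ and $A=\sum_{i\le n}S_i$. PH-CS uses the e-variables
$$E_j=\frac{(n+1)\hat S_{n+j}}{A+\hat S_{n+j}},\tag{2}$$
with $0/0=0$. For nonempty $\mathcal R$, define
$$\hat V(\mathcal R)=\frac{m}{\min_{j\in\mathcal R}E_j},\qquad \hat\alpha(\mathcal R)=\min\Big\{1,\frac{\hat V(\mathcal R)}{|\mathcal R|}\Big\},\qquad a(\mathcal R)=\frac{n+1}{\min_{j\in\mathcal R}E_j}-1.\tag{3}$$
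Thus $\hat V=m(a+1)/(n+1)$, and $a$ acts as an effective number of calibration errors. If the minimum is zero, then $a=\infty$ and $\hat\alpha=1$, and our bounds hold trivially.

PH-CS maximizes a utility over the sets formed by the largest e-variables, and reports $\hat\alpha$. A statement about all $\mathcal R$ therefore covers its output under every utility. The proof of [1, Theorem 2] gives
$$\mathbb E\Big[\max_{\mathcal R}V(\mathcal R)/\hat V(\mathcal R)\Big]\le1.\tag{4}$$

## IV. Sharp Confidence Bounds

### A. A Maximal Inequality

For $t>0$, let
$$a_t=\frac At,\qquad v_t=\sum_{j=1}^m\min\Big\{\frac{S_{n+j}}t,1\Big\}.$$
Take $t=\min_{j\in\mathcal R}\hat S_{n+j}$. Every false discovery has $S_{n+j}\ge\hat S_{n+j}\ge t$, so
$$a(\mathcal R)=a_t,\qquad V(\mathcal R)\le v_t.\tag{5}$$
The following lemma controls all thresholds $t$ together.

**Lemma 1 (Maximal inequality).** *Let $S_1,\dots,S_N$ be exchangeable and non-negative, and let $\eta\in(0,1)$. With probability at least $1-\eta$, there is no pair $t>0$, $k\in[m]$ such that*
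$$v_t>k-1\quad\text{and}\quad\prod_{l=0}^{k-1}\frac{v_t-l}{a_t+v_t-l}\ge\frac{\beta_k}{\eta}.\tag{6}$$

*Proof:* See Appendix A.

### B. Reliability Guarantee

For $v>ma/n$, define
$$I(v,a)=v\log\frac{v}{p(v+a)}+a\log\frac{a}{q(v+a)},$$
with $0\log0=0$, and set $I(v,a)=0$ otherwise. This is the Chernoff exponent for $v$ out of $v+a$ given points to fall in the test batch.

**Theorem 1 (Finite-sample reliability).** *Assume that (i) the calibration and test pairs are exchangeable, and (ii) the score is non-negative and non-increasing in $y$. Then, for every $\eta\in(0,1)$,*
$$\mathbb P\Big(\max_{\mathcal R}I\big(V(\mathcal R),a(\mathcal R)\big)\ge\log\frac1\eta\Big)\le\eta.\tag{7}$$
*In particular, (1) holds with probability at least $1-\eta$ for $z=\sqrt{2\log(1/\eta)}$ and $b=\log(1/\eta)$.*

*Proof:* See Appendix B.

As an illustration, take the sizes of the Shuttle experiment in [1], namely $n=m=14500$ and $|\mathcal R|=1450$, and suppose that $\hat\alpha=0.05$. Theorem 1 certifies an FDP of at most $0.072$ at 90% confidence and $0.082$ at 99% confidence. Markov's inequality applied to (4) gives $0.5$ and a vacuous bound, respectively.

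Under a size constraint $|\mathcal R|\ge r_{\min}$, Theorem 1 also gives
$$\mathbb P(\mathrm{FDP}>\hat\alpha+\varepsilon)\le\exp\big(-\varepsilon^2r_{\min}/(4\rho)\big),\qquad 0<\varepsilon\le1 .$$
Whenever $r_{\min}/\rho\to\infty$, the conclusion of [1, Proposition 1] therefore holds uniformly over distributions, without independence or moments.

### C. Lower Bound

Consider the *featureless problem*, in which $X$ is constant, $Y\in\{0,1\}$, $c_j=0$ and $S=\mathbf 1\{Y\le0\}$. Call $Y=0$ a failure. The only nonempty set on the PH-CS path is $[m]$, so there is no post-hoc choice among sets. Here $a([m])=A$ counts the calibration failures and $V=V([m])$ counts the test failures.

**Theorem 2 (Lower bound for every method).** *In the featureless problem, let $B$ be any possibly randomized function of the observed data such that $\mathbb P(V\le B)\ge1-\eta$ under every exchangeable law. Let the integers $a\ge0$ and $v\le m$ satisfy $v>ma/n$ and*
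$$\bar\Phi\big(\sqrt{2I(v,a)}\big)>\eta+\frac{2(v+a)}N .$$
*Then there is a calibration sample with at most $a$ failures on which $B\ge v$ with positive probability.*

*Proof:* See Appendix C.

Theorem 1 rules out all counts with $I\ge\log(1/\eta)$. For $\eta<1/2$, and up to the term $2(v+a)/N$, no method can rule out those with $I<z_\eta^2/2$. The thresholds agree to first order as $\eta\to0$, since
$$z_\eta^2/2=\log(1/\eta)-\tfrac12\log\log(1/\eta)+O(1).$$

The right-hand side of (7) cannot be multiplied by any constant below $1$ either. If exactly $v$ failures are placed at random, they all fall in the test batch with probability $\beta_v$. This tends to $p^v=e^{-I(v,0)}$ as $N\to\infty$ with $p$ fixed. For large ratios, this example is exactly the worst case at finite $n$ and $m$.

**Corollary 1 (Exact tail of the ratio).** *Let $g\in[m]$ satisfy $e(1+g+g^2)p^g\le1$, and let $\lambda=g(n+1)/m$. The largest possible probability, under the assumptions of Theorem 1, that $\mathrm{FDP}(\mathcal R)\ge\lambda\hat\alpha(\mathcal R)$ for some $\mathcal R$ is exactly $\beta_g$.*

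*Proof:* See Appendix C.

For $n=m$ and $g\ge8$, this replaces the Markov bound of about $1/g$ by at most $2^{-g}$.

### D. The Optimal Constant

The next result closes the gap between $\sqrt{2\log(1/\eta)}$ and $z_\eta$ in (1).

**Theorem 3 (Optimal constant).** *Let $z>0$ and $b\ge1$.*

*(a) Under the assumptions of Theorem 1, (1) fails with probability at most $\bar\Phi(z)+K_zb^{-1/7}$, where $K_z$ depends only on $z$.*

*(b) Along any sequence $n,m\to\infty$, there are i.i.d. featureless problems in which the inequality in (1) fails for $\mathcal R=[m]$ with probability tending to $\bar\Phi(z)$.*

*Hence, for $\eta<1/2$, every $z>z_\eta$ is valid with some $b=b(z,\eta)$, and no $z<z_\eta$ is valid with any $b$.*

*Proof:* See Appendix D.

No such result holds for the p-variable estimate, which replaces $a(\mathcal R)$ by the number of calibration scores above the threshold. To see this, let $n=m\to\infty$, let every hypothesis be null, and let the scores be distinct and free of $y$. The test/calibration labels of the top scores converge to fair coin flips. By the law of the iterated logarithm, (1) then fails with probability tending to one for every $z$ and $b$.

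The difference arises because the e-variable estimate is more conservative. Appendix D shows that it can be nearly exact only within one narrow window of thresholds. Our final bound is therefore not uniformly smaller than the envelopes of [7], [8]. Rather, PH-CS has already paid for simultaneity through its estimate, and does not have to pay again.

## V. Extensions

### A. Risk-Controlled Selection

Let $\mathcal L(x,y)\in[0,1]$ be a loss, and redefine $V(\mathcal R)=\sum_{j\in\mathcal R}\mathcal L(X_{n+j},Y_{n+j})$, as in [1, Sec. V] and [14]. For a fixed function $\phi\ge0$, set
$$E_j=\frac{(n+1)\phi(X_{n+j})}{\phi(X_{n+j})+\sum_{i\le n}\mathcal L(X_i,Y_i)\phi(X_i)}.$$
With $S=\mathcal L\phi$ and $t=\min_{j\in\mathcal R}\phi(X_{n+j})$, relation (5) still holds. The proof of Theorem 1 uses only (5) and Lemma 1, so that theorem holds here with the same constants.

### B. Monotone Conformal E-Variables

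Let $\psi(\zeta;\mathcal D)\ge0$ be a fixed function of a point $\zeta=(x,y)$ and a finite multiset $\mathcal D$, non-increasing in $y$. Set $E_j=(n+1)\psi\big((X_{n+j},c_j);\mathcal D^{\rm cal}\big)$, and define $\hat\alpha$ by (3). Consider two conditions.

- *Validity:* $\sum_{\zeta\in\mathcal D}\psi(\zeta;\mathcal D\setminus\{\zeta\})\le1$ for every $\mathcal D$.
- *Monotonicity:* $\psi(\zeta;\mathcal D)\ge\psi(\zeta;\mathcal D')$ whenever $\mathcal D\subseteq\mathcal D'$.

Both hold for (2), and both are preserved by averaging. The class thus contains every fixed mixture over predictive models or score hyperparameters.

**Theorem 4 (Monotone e-variables).** *Assume exchangeability, validity and monotonicity. Let $\eta\in(0,1)$, $\varepsilon\in(0,1]$ and $L=\log(20/(\varepsilon\eta))$. Then (1) holds with probability at least $1-\eta$ for $z=\sqrt{2(1+\varepsilon)L}$ and $b=5L$.*

*Proof:* See Appendix E.

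The bound does not depend on the number of models averaged. Validity alone implies (4), but it does not imply concentration.

**Proposition 1 (Monotonicity cannot be dropped).** *For every $\lambda>1$, there are i.i.d. data and a valid $\psi$ such that $\mathrm{FDP}([m])=1$, while $\hat\alpha([m])=1/\lambda+o_P(1)$ on an event of probability $1/\lambda$. This holds as $n\to\infty$, uniformly in $m$.*

*Proof:* See Appendix F.

## VI. Conclusion

The PH-CS estimate becomes a finite-sample confidence bound once a margin of the order of its standard error is added. The best constant is the one required for a set fixed in advance, and a margin of the same order suffices for all monotone conformal e-variables.

Two questions remain open. The first is whether the exact fixed-set hypergeometric bound is simultaneously valid at every sample size. The second is whether the constant $z_\eta$ extends to the whole monotone class.

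## Appendix

By exchangeability, we may apply an independent uniform permutation to the data and condition on the unpermuted points. In the upper-bound proofs, the $N$ points are therefore fixed, and the set $T\subseteq[N]$ of test indices is a uniform $m$-subset. In Appendices A and D, the points are indexed so that their scores satisfy $s_1\ge\dots\ge s_N$.

### A. Proof of Lemma 1

Call a family of $m$-subsets *upward closed* if it is preserved when an element $i'\in T$ is replaced by some $i\notin T$ with $i<i'$. Such a replacement cannot decrease any $v_t$ or increase any $a_t$. Hence
$$U_k=\{T:\ (6)\text{ holds for some }t>0\}$$
is upward closed for each $k\in[m]$.

Draw indices $J_1,J_2,\dots$ from $[N]$ without replacement, each with probability proportional to its score among those remaining. Draw uniformly if all remaining scores vanish. For $0\le k\le m$, let $Q_k$ be the law of the set formed by $J_1,\dots,J_k$ and $m-k$ further indices chosen uniformly.

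**Step 1: $Q_k(T)\ge\mathbb P(T)/\eta$ for $T\in U_k$.**

For a fixed $T$,
$$\frac{Q_k(T)}{\mathbb P(T)}=\Pr(J_1,\dots,J_k\in T)\,\frac{\binom Nm}{\binom{N-k}{m-k}}=\frac{\Pr(J_1,\dots,J_k\in T)}{\beta_k}.$$
Let $t$ satisfy (6), and suppose that the first $l<k$ draws lie in $T$. Each removes at most $1$ from the sum defining $v_t$, so the remaining score in $T$ is at least $t(v_t-l)>0$. The score outside $T$ equals $ta_t$. The next draw thus lies in $T$ with probability at least $(v_t-l)/(a_t+v_t-l)$. Multiplying over $l$ and using (6) proves the claim.

**Step 2: $Q_{k+1}(U)\ge Q_k(U)$ for upward closed $U$ and $k<m$.**

Condition on $J=\{J_1,\dots,J_k\}$. For $i\notin J$, let $f(i)$ be the fraction of the $m$-sets containing $J\cup\{i\}$ that belong to $U$.

Take $i<i'$ outside $J$. Transposing $i$ and $i'$ maps the sets containing $J\cup\{i'\}$ bijectively onto those containing $J\cup\{i\}$. It either fixes a set or replaces $i'$ by $i$, so $f(i)\ge f(i')$.

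The conditional probability of $U$ is the uniform average of $f$ under $Q_k$, and the score-weighted average under $Q_{k+1}$. Both $f$ and the scores are non-increasing, so Chebyshev's sum inequality gives the claim.

**Step 3: First passage.**

The families $W_k=U_1\cup\dots\cup U_k$, with $W_0=\varnothing$, are upward closed. Steps 1 and 2 give, in turn,
$$\mathbb P(W_m)\le\eta\sum_{k=1}^m\big[Q_k(W_k)-Q_k(W_{k-1})\big]\le\eta\sum_{k=1}^m\big[Q_k(W_k)-Q_{k-1}(W_{k-1})\big]=\eta\,Q_m(W_m)\le\eta.\qquad\blacksquare$$

### B. Proof of Theorem 1

Let $L=\log(1/\eta)$. For $a\ge0$, put $\mu=ma/n$ and
$$\ell(x)=\log\frac{x}{p(a+x)}=-\log\Big(1-q\Big(1-\frac\mu x\Big)\Big).$$
On $(\mu,\infty)$, this function is non-negative and non-decreasing. Differentiating $I$ shows that $I(v,a)=\int_\mu^v\ell(x)\,dx$ for $v>\mu$. In particular, $I$ is non-decreasing in $v$.

**Step 1: The tail bound.**

By (5), the event in (7) implies $I(v,a)\ge L$ for some $(v,a)=(v_t,a_t)$. Take $k=\lceil v-\mu\rceil\in[m]$. Then $v-(k-1)>\mu\ge0$, and monotonicity of $\ell$ gives
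$$\sum_{l=0}^{k-1}\ell(v-l)\ge\int_\mu^v\ell(x)\,dx\ge L.$$
The product in (6) is therefore at least $p^ke^L\ge\beta_k/\eta$. Lemma 1 yields (7).

**Step 2: The closed form.**

We claim that, for every $L>0$,
$$v\ge\mu+\sqrt{2\mu\rho L}+\rho L\quad\Longrightarrow\quad I(v,a)\ge L.\tag{8}$$
We have $\ell(x)\ge q(1-\mu/x)$. If $\mu=0$, this gives $I\ge qv\ge L$. Otherwise, put $w=\sqrt{2\rho L/\mu}$, so that $v/\mu\ge1+w+w^2/2$. Then
$$I\ge q\mu\big[w+w^2/2-\log(1+w+w^2/2)\big]\ge q\mu w^2/2=L.$$

The inequality in (1) is trivial when $\hat\alpha=1$. If $\hat\alpha<1$, then $\hat V<m$, so $a<n$ and $\mu\le\hat V=|\mathcal R|\hat\alpha$. Outside the event in (7), relation (8) gives $V\le\hat V+\sqrt{2\hat V\rho L}+\rho L$. Dividing by $|\mathcal R|$ completes the proof. $\blacksquare$

### C. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Suppose that $B<v$ almost surely on every calibration sample with at most $a$ failures. Place exactly $k=v+a$ failures uniformly among the $N$ positions. On $\{V\ge v\}$ we have $A\le a$, and hence $V>B$. It follows that $\mathbb P(V\ge v)\le\eta$.

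For $k$ draws from a two-color urn of size $N$, the probabilities of any event with and without replacement differ by at most $2k/N$ [15]. Thus
$$\mathbb P(V\ge v)\ge\mathbb P(\mathrm{Bin}(k,q)\le a)-2k/N.$$
For $1\le a<kq$, the inequality of [16] states that
$$\mathbb P(\mathrm{Bin}(k,q)\le a)\ge\bar\Phi\Big(\sqrt{2k\,\mathrm{KL}(a/k\,\|\,q)}\Big),$$
where KL is the Bernoulli divergence. Here $k\,\mathrm{KL}(a/k\|q)=I(v,a)$. For $a=0$, the probability is $e^{-I}\ge\bar\Phi(\sqrt{2I})$. In both cases $\mathbb P(V\ge v)>\eta$, a contradiction. $\blacksquare$

*Corollary 1.* The assumption gives $1\le g\log(1/p)\le gn/m<\lambda$. The event therefore forces $\hat\alpha<1$, and the integer $v=V(\mathcal R)$ satisfies $a(\mathcal R)\le a':=v/g-1$. By (5), the product in (6) with $k=v$ is at least $\prod_{x=1}^v(1+a'/x)^{-1}$.

If $a'=0$, this last product equals $1=\beta_v/\beta_g$. Otherwise $a'\ge1/g$, so $v/a'\le g+g^2$ and
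$$\prod_{x=1}^v\Big(1+\frac{a'}x\Big)\le\exp\int_0^v\log\Big(1+\frac{a'}x\Big)dx\le\big(e(1+v/a')\big)^{a'}\le p^{-ga'}=p^{g-v}\le\frac{\beta_g}{\beta_v}.$$
Lemma 1 with $\eta=\beta_g$ gives the upper bound.

For equality, place exactly $g$ failures uniformly in the featureless problem. With probability $\beta_g$, they all fall in the test batch, and then $\mathrm{FDP}([m])=g/m=\lambda\hat\alpha([m])$. $\blacksquare$

### D. Proof of Theorem 3

Set $\varepsilon=b^{-3/7}$, $\delta=b^{-1/7}$ and $y=z\sqrt{1-\varepsilon}-\delta$. By enlarging $K_z$, we may assume in part (a) that $\varepsilon\le1/8$ and $y\ge z/2$. Define
$$V_k=|T\cap[k]|,\qquad C_k=k-V_k,\qquad \Delta_k=V_k-pk=qV_k-pC_k .$$
Under sampling without replacement, $\mathrm{Var}(\Delta_k)\le pqk$, the sequence $\Delta_k/k$ is a reverse martingale, and $\Delta_k/(N-k)$ is a martingale.

**Step 1: Reduction to ranks.**

For $s_k>0$, define the excess
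$$\xi_k=\frac A{s_k}-C_k=\sum_{i\le k,\,i\notin T}\Big(\frac{s_i}{s_k}-1\Big)+\sum_{i>k,\,i\notin T}\frac{s_i}{s_k}.\tag{9}$$
All its terms are non-negative.

Suppose that (1) fails for $\mathcal R$. Then $\hat\alpha<1$ and, as in Appendix B, $\hat V\ge ma/n$. Hence $qV\ge pa+z\sqrt{pa}+b$. With $t$ as in (5), let $k=|\{i:s_i\ge t\}|$. Then $V\le V_k$ and $a\ge A/s_k=C_k+\xi_k$. Consequently,
$$s_k>0,\qquad qV_k\ge b,\qquad \Delta_k\ge p\xi_k+z\sqrt{pC_k}.\tag{10}$$
Call $k$ *bad for $T$* if (10) holds.

Let $k_0=\lceil b/(3pq)\rceil$. If $k_0>N$, then $qV_k\le pqN<b$, and no index is bad. Otherwise, let
$$G=\{T:|\Delta_k|\le\varepsilon pqk\text{ for all }k\ge k_0\}.$$
Doob's inequality gives $\mathbb P(G^c)\le1/(\varepsilon^2pqk_0)\le3/(\varepsilon^2b)$.

On $G$, we have $qV_{k_0}\le\frac98(\frac b3+\frac14)<b$, so every bad index exceeds $k_0$. We also have $|C_k-qk|\le\varepsilon qk$ for all $k\ge k_0$. By (10), every bad index then satisfies
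$$\xi_k\le\varepsilon qk,\qquad \Delta_k\ge z\sqrt{(1-\varepsilon)pqk}.\tag{11}$$

**Step 2: All bad indices lie in one deterministic window.**

Let $\mathcal K$ be the set of indices that are bad for at least one $T\in G$. This set is not random, and we may assume that it is nonempty. Take $k<l$ in $\mathcal K$ and put $r=s_k/s_l\ge1$.

For a set $T\in G$ that makes $l$ bad, the first sum in (9) gives
$$\varepsilon ql\ge\xi_l\ge(r-1)C_k\ge(r-1)(1-\varepsilon)qk.$$
For a possibly different $T\in G$ that makes $k$ bad, the second sum gives
$$\varepsilon qk\ge\xi_k\ge\frac{C_l-C_k}{r}\ge\frac{q\,[(1-\varepsilon)l-(1+\varepsilon)k]}{r}.$$
Eliminating $r$ yields
$$(1-\varepsilon)l-(1+\varepsilon)k\le\varepsilon kr\le\varepsilon k+\frac{\varepsilon^2l}{1-\varepsilon}.$$
Since $\varepsilon\le1/8$, it follows that
$$\frac lk\le\frac{(1+2\varepsilon)(1-\varepsilon)}{1-2\varepsilon}\le1+4\varepsilon.$$

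**Step 3: The window behaves like a single threshold.**

Let $k=\min\mathcal K$, $w=\max\mathcal K-k\le4\varepsilon k\le N/2$ and $\sigma^2=pqk\ge b/3$. The increments $(\Delta_{k+i}-\Delta_k)_{i\le w}$ have the law of $(\Delta_i)_{i\le w}$. Doob's inequality for $\Delta_i/(N-i)$ gives
$$\mathbb P\Big(\max_{i\le w}(\Delta_{k+i}-\Delta_k)\ge\delta\sigma\Big)\le\Big(\frac N{N-w}\Big)^2\frac{pqw}{\delta^2\sigma^2}\le\frac{16\varepsilon}{\delta^2}.$$
By (11), the probability that (1) fails is therefore at most
$$\frac3{\varepsilon^2b}+\frac{16\varepsilon}{\delta^2}+\mathbb P(\Delta_k\ge y\sigma)=19b^{-1/7}+\mathbb P(\Delta_k\ge y\sigma).$$

The hypergeometric variable $V_k$ has the law of a sum of independent Bernoulli variables [17]. Let $\tau^2\le\sigma^2$ be its variance. If $\tau^2\ge\sigma$, the Berry–Esseen theorem bounds the last probability by $\bar\Phi(y)+O(\sigma^{-1/2})$. If $\tau^2<\sigma$, Chebyshev's inequality bounds it by $1/(y^2\sigma)$. Since $|y-z|\le(z+1)b^{-1/7}$, part (a) follows.

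**Step 4: The matching example.**

Let $h=mn/N\to\infty$, and let failures occur independently with probability $\theta=h^{-1/2}$. Then $V\sim\mathrm{Bin}(m,\theta)$ and $A\sim\mathrm{Bin}(n,\theta)$ are independent, with $m\theta,n\theta\to\infty$. Hence
$$\frac{V-mA/n}{\sqrt{\rho m\theta}}\ \Rightarrow\ \mathcal N(0,1).$$
Moreover, $\hat V/(m\theta)\to1$ in probability, $0\le\hat V-mA/n\le\rho$, and $\rho/\sqrt{\rho m\theta}=h^{-1/4}\to0$. Therefore $\mathbb P\big(V>\hat V+z\sqrt{\rho\hat V}+b\rho\big)\to\bar\Phi(z)$, which is part (b). $\blacksquare$

### E. Proof of Theorem 4

Fix the points $\zeta_1,\dots,\zeta_N$. For $T\subseteq[N]$ of any size and $j\in[N]$, let
$$x_j(T)=\psi\big(\zeta_j;\{\zeta_i:i\notin T\cup\{j\}\}\big).$$
This function is non-decreasing in $T$ and does not depend on whether $j\in T$. Validity gives $\sum_{j\notin T}x_j(T)\le1$. For $d>0$, set
$$h_j^d=\mathbf 1\{x_j\ge1/d\},\qquad v(d)=\sum_{j\in T}h_j^d,\qquad u(d)=\sum_{j\notin T}h_j^d\le d.$$
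Since $\psi$ is non-increasing in $y$, we have $V(\mathcal R)\le v(d)$ for $d=a(\mathcal R)+1$.

Under the law $P_\omega$, each index belongs to $T$ independently with probability $\pi=\omega/(1+\omega)$. Put $\omega_0=m/n$.

**Step 1: A change of measure on a block of levels.**

Fix $0<d'\le d''$ and $\gamma>\omega_0$. Consider the increasing event
$$F=\{T:v(d)\ge\gamma d\text{ for some }d\in[d',d'']\}.$$
We show that
$$P_{\omega_0}(F)\le e^{-I(\gamma d',d')}P_\gamma(F).\tag{12}$$

On $F$, let $d(T)$ be the smallest such $d$. It exists because $v(\cdot)$ is right-continuous, and it is non-increasing in $T$. The function $\mathbf 1_F(1-h_j^{d(T)})$ therefore cannot decrease when $j$ is added to $T$. Its covariance with $\mathbf 1\{j\in T\}$ under $P_\omega$ is thus non-negative.

Differentiating $P_\omega(T)=\omega^{|T|}/(1+\omega)^N$, as in Russo's formula [18], gives for $\omega\le\gamma$
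$$\begin{aligned}\omega\frac{\partial}{\partial\omega}P_\omega(F)&=\mathbb E_\omega\Big[\mathbf 1_F\sum_j(\mathbf 1\{j\in T\}-\pi)\Big]\ge\mathbb E_\omega\Big[\mathbf 1_F\sum_j(\mathbf 1\{j\in T\}-\pi)h_j^{d(T)}\Big]\\&=\mathbb E_\omega\Big[\mathbf 1_F\,\frac{v(d(T))-\omega u(d(T))}{1+\omega}\Big]\ge d'\,\frac{\gamma-\omega}{1+\omega}\,P_\omega(F).\end{aligned}$$
Integrating proves (12), because
$$d'\int_{\omega_0}^\gamma\frac{\gamma-\omega}{\omega(1+\omega)}\,d\omega=d'\Big[\gamma\log\frac\gamma{\omega_0}-(1+\gamma)\log\frac{1+\gamma}{1+\omega_0}\Big]=I(\gamma d',d').$$

**Step 2: The blocks share one budget.**

For $i\ge0$, let $d_i=(2L/p)(1+\varepsilon)^i$ and $\mu_i=\omega_0d_i$. Define $\gamma_i$ by
$$\gamma_id_i=\mu_i+\sqrt{2\mu_i\rho L}+\rho L.$$
Since $\mu_i\ge2\rho L$, we have $\omega_0<\gamma_i\le\bar\omega:=5\omega_0/2$. Let $F_i$ be the event of Step 1 for the block $[d_i,d_{i+1}]$ and slope $\gamma_i$.

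Using (8), (12), the monotonicity of $F_i$ and Markov's inequality, we get
$$e^LP_{\omega_0}(F_i)\le P_{\bar\omega}(F_i)\le\frac{\mathbb E_{\bar\omega}[v(d_{i+1})]}{\omega_0d_i}=\frac52\cdot\frac{\mathbb E_{\bar\omega}[u(d_{i+1})]}{d_i}.$$
The equality holds because $h_j^d$ is independent of $\mathbf 1\{j\in T\}$. Summing a geometric series gives, for every $T$,
$$\sum_{i\ge0}\frac{u(d_{i+1})}{d_i}=\sum_{j\notin T}\ \sum_{i:\,1/d_i\le(1+\varepsilon)x_j}\frac1{d_i}\le\frac{(1+\varepsilon)^2}\varepsilon\sum_{j\notin T}x_j\le\frac4\varepsilon.$$
The increasing event $F^*=\bigcup_iF_i$ therefore satisfies $P_{\omega_0}(F^*)\le10e^{-L}/\varepsilon=\eta/2$.

**Step 3: Return to a batch of fixed size.**

The probability of $F^*$ for a uniform $k$-subset is non-decreasing in $k$. A binomial law with integer mean has that mean as its median [19], so $P_{\omega_0}(|T|\ge m)\ge1/2$. Hence $\mathbb P(F^*)\le2P_{\omega_0}(F^*)\le\eta$.

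Work outside $F^*$, and take $\mathcal R$ with $\hat\alpha<1$. Put $d=a(\mathcal R)+1$ and $\mu=\omega_0d$, so that $\mu=\hat V(n+1)/n\le\hat V+\rho$. If $d<d_0$, then $V\le v(d_0)<\gamma_0d_0=5\rho L$. If $d\in[d_i,d_{i+1}]$, then
$$V<\gamma_id\le\mu+\sqrt{2(1+\varepsilon)\mu\rho L}+2\rho L\le\hat V+\sqrt{2(1+\varepsilon)\hat V\rho L}+\rho\big(1+2\sqrt L+2L\big).$$
As $L\ge1$, the last term is at most $5\rho L$. Dividing by $|\mathcal R|$ gives (1). $\blacksquare$

### F. Proof of Proposition 1

Let $X$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $Y=c_j=0$, so that every selection is false. In a multiset $\mathcal D$, *mark* a point if the covariates of the other points sum to an element of $[0,1/\lambda)$ modulo $1$. Let $\psi(\zeta;\mathcal D\setminus\{\zeta\})$ be the reciprocal of the number of marked points if $\zeta$ is marked, and $0$ otherwise. This function is valid and does not depend on $y$.

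In $\mathcal D^{\rm cal}\cup\{(X_{n+j},0)\}$, the test point is marked exactly when $\sum_{i\le n}X_i\in[0,1/\lambda)$. This event has probability $1/\lambda$ and is the same for all $j$.

The marked calibration points are those whose covariates lie in a certain arc of length $1/\lambda$. By the Glivenko–Cantelli theorem, their number is $n/\lambda+o_P(n)$ uniformly over arcs, and hence over $j$. On the event above, $\min_jE_j=\lambda+o_P(1)$, so $\hat\alpha([m])=1/\lambda+o_P(1)$. $\blacksquare$
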